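# AVERAGING SPLINE PROJECTION KERNELS ON AN INTERVAL: INDEPENDENT KNOTS DOUBLE THE ORDER, DATA-DEPENDENT KNOTS REMOVE SATURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimation of a bounded density on $[0,1]$ under integrated squared error is studied for averages, over knot sequences, of spline projection estimators of a fixed order $d$. For $d=1$ these are averages of histograms. On a Sobolev class of integer smoothness $s$ the best attainable rate is $n^{-2\sigma/(2\sigma+1)}$. Here $\sigma=\min(s,d)$ for a single knot sequence, even one chosen from the data, $\sigma=\min(s,2d)$ for averages whose knots and weights are independent of the sample, and $\sigma=s$ when they may depend on it. Averages of the last kind can replace any estimator: if $[0,1]$ splits into $k$ intervals on each of which the $d$-th derivative of the density keeps its sign, the risk increases by at most $O(k\log n/n)$. For averages of histograms on a cube of any dimension and $s>2$, data-dependent partitions improve on independent ones by a power of $n$.

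AMS 2020 subject classification: 62G07, 62C20, 41A15

Key words and phrases: Density estimation, spline projection kernel, averaged histogram, smoothing spline, random forest, saturation.

## 1. Introduction

This paper determines how much accuracy can be gained by averaging spline projection estimators over their knots. Let $\xi$ be a finite sequence of knots in $(0,1)$, each of multiplicity at most $d$. Let $S_\xi$ be the space of left continuous splines of order $d$ (degree $d-1$) on $[0,1]$ with these knots. Write $P_\xi$ for the $L_2$ projection onto $S_\xi$ and $K_\xi$ for its kernel. A sample $X_1,\ldots,X_n$ from a density $f$ gives the estimator

$$\hat f_\xi(x)=\frac1n\sum_{i=1}^nK_\xi(x,X_i),\tag{1.1}$$

which for $d=1$ is the histogram. For a probability measure $\nu$ on knot sequences, put

$$\hat f_\nu=\int\hat f_\xi\,\nu(d\xi).\tag{1.2}$$

We call (1.2) a *fixed average* if $\nu$ is nonrandom and has a finite mean number of knots. We call it an *adaptive average* if $\nu$ has finite support and is a measurable function of the sample. The risk of an estimator is $R(\hat f,f)=E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm.

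Two lines of work lead to (1.2). The first is that of Huang and Studden (1990). For knots at distance $h$ they found the leading bias of (1.1) to be $-f^{(d)}(x)B_d(w)h^d/d!$, where $B_d$ is the Bernoulli polynomial and $w$ is the relative position of $x$ in its cell. This term limits the risk to the order $n^{-2d/(2d+1)}$ however smooth $f$ may be. It has mean zero in $w$, which suggests averaging over the position of the knots. They also recall the comparison, made by Parker and Rice in the discussion of Silverman (1985), between the kernels of regression splines and smoothing splines. We will see that a smoothing spline is exactly an average of regression splines of half its order.

The second line begins with the averaged shifted histogram of Scott (1985), which improves the rate of the histogram from $n^{-2/3}$ to $n^{-4/5}$. Averaging over shifts of a uniform grid is also familiar for wavelets (Coifman and Donoho, 1995), where the doubling of the order appears in the autocorrelation functions of Saito and Beylkin (1993). Arlot and Genuer (2014) found a similar gain for purely random forests. Mourtada, Gaïffas and Scornet (2020) and O'Reilly and Tran (2024) obtained minimax rates for certain regression forests up to smoothness two, away from the boundary. Cattaneo, Klusowski and Underwood (2023) go further by allowing negative weights.

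In those works the partitions are independent of the observations which are fitted, so the forests are honest in the sense of Wager and Athey (2018). Tan, Agarwal and Yu (2022) give lower bounds for single honest trees. Our question is what the best possible $\nu$ achieves, with and without this independence.

The answer for a Sobolev class of bounded densities on $[0,1]$, of integer smoothness $s$, is the rate $n^{-2\sigma/(2\sigma+1)}$ with $\sigma$ as follows.

| | independent of the sample | dependent on the sample |
|---|---|---|
| one knot sequence | $\min(s,d)$ | $\min(s,d)$ |
| average over knot sequences | $\min(s,2d)$ | $s$ |

The upper left entry is classical. Neither averaging nor a data-dependent choice of knots removes the saturation, but the two together do.

The lower right entry comes from a more general fact, which is our main result. Every estimator $\tilde f$ can be replaced by an adaptive average $f^*$ such that

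$$R(f^*,f)\le R(\tilde f,f)+C_d\frac{Mk}{n}\log\Big(e+\frac{Mn}{k}\Big)\tag{1.3}$$

whenever $f\le M$ and $[0,1]$ splits into $k$ intervals on each of which $f^{(d)}$ keeps its sign. Thus, for bounded unimodal densities on $[0,1]$, an average of ordinary histograms does as well as any given estimator, up to $O(\log n/n)$. The average $f^*$ is constructed from $\tilde f$, and we do not claim that bagging or greedy splitting produces it. A related pointwise effect is known for positive kernels, whose bias can be removed in regions of convexity by a special choice of bandwidth (Sain and Scott, 2002).

Section 2 lists properties of the averaged kernels. Section 3 gives the results for adaptive averages. Section 4 compares them with single splines and fixed averages. Section 5 treats several variables and regression for $d=1$. All proofs are collected in the appendix.

## 2. The averaged kernels

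Let $P_0$ be the projection onto polynomials of degree less than $d$, and put

$$v_t=(I-P_0)\frac{(\cdot-t)_+^{d-1}}{(d-1)!}.\tag{2.1}$$

For simple knots $\xi=\{t_1,\ldots,t_k\}$ we have $P_\xi=P_0+Q_\xi$, where $Q_\xi$ is the projection onto the span of $v_{t_1},\ldots,v_{t_k}$. Let $m$ be a $\sigma$-finite measure with $\int\|v_t\|^2m(dt)<\infty$, and define

$$Tu=\int\langle u,v_t\rangle v_t\,m(dt).$$

Let $\nu_m$ be the law of a random set of knots whose part on $k$ points, $k=0,1,\ldots$, is

$$\frac{\det[\langle v_{t_i},v_{t_j}\rangle]_{i,j\le k}}{k!\,\det(I+T)}\;m(dt_1)\cdots m(dt_k).\tag{2.2}$$

Properties 1, 4 and 5 below hold for arbitrary vectors in a separable real Hilbert space.

**Property 1.** The measure $\nu_m$ is a probability measure, and

$$\int Q_\xi\,\nu_m(d\xi)=T(I+T)^{-1}.$$

The mean number of knots is the trace of this operator.

For finitely many vectors this is the known representation of a ridge estimator as an average of subset regressions (Leamer and Chamberlain, 1976). For its determinantal form see Dereziński, Khanna and Mahoney (2020) and Fanuel, Schreurs and Suykens (2022).

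**Property 2.** Take all projections in $L_2(\mu)$, for a finite measure $\mu$ on $[0,1]$. Let $m(dt)=p(t)dt$ with $p$ positive and integrable. Then, as an element of $L_2(\mu)$, the minimizer of

$$\int(y-g)^2d\mu+\int_0^1\frac{g^{(d)}(t)^2}{p(t)}\,dt$$

is $\int P_\xi y\,\nu_m(d\xi)$. In particular, for any design, the fitted values of the cubic smoothing spline are an average of those of least squares broken lines.

We return to Lebesgue measure. The next choice of $m$ avoids boundary effects. Let $\phi_k$ be the orthonormal Legendre polynomials on $[0,1]$. Put $\lambda_k=(k+d)!/(k-d)!$ for $k\ge d$ and $\lambda_k=0$ for $k<d$.

**Property 3.** If $m(dt)=N^{2d}[t(1-t)]^{-d}dt$ with $N\ge1$, then

$$\int K_\xi(x,y)\,\nu_m(d\xi)=\sum_{k=0}^\infty\frac{\phi_k(x)\phi_k(y)}{1+\lambda_kN^{-2d}}\quad\text{in }L_2([0,1]^2),\tag{2.3}$$

and the mean number of knots is at most $C_dN$.

The following inequality is the main tool. Write $a_-=\max(-a,0)$.

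**Property 4.** Let $v_1,\ldots,v_r,y,f,\psi$ be vectors. Let $\mathcal C$ be the convex hull of the projections of $y$ onto the spans of all subsets of $\{v_1,\ldots,v_r\}$. If $g=\sum\gamma_jv_j$ with all $\gamma_j\ge0$, then

$$\operatorname{dist}^2(f,\mathcal C)\le\|f-g\|^2+\|\psi\|^2+2\sum_j\gamma_j\langle y-f+\psi,v_j\rangle_-.\tag{2.4}$$

The noise $y-f$ enters (2.4) only through one-sided conditions. The vector $\psi$ has to dominate the noise in the directions $v_j$ but need not cancel it, so $\|\psi\|$ can be far smaller than $\|y-f\|$.

**Property 5.** If $u$ is the point nearest to $x$ in a closed convex set $\mathcal C$, then for every $f$

$$\|u-f\|^2\le\|x-f\|^2+\operatorname{dist}^2(f,\mathcal C).$$

## 3. Asymptotics for adaptive averages

Let $\mathcal C_n$ be the closed convex hull in $L_2$ of the estimators (1.1) with simple rational knots. Put

$$\rho_n(f)=E\operatorname{dist}^2(f,\mathcal C_n).$$

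Call a function *$d$-monotone* on an interval if its $d$-th distributional derivative is nonnegative throughout the interior, or nonpositive throughout the interior. For $d=1$ this means monotone, and for $d=2$ convex or concave.

**Theorem 1.** Let $\tilde f$ be any estimator with values in $L_2[0,1]$. There is an adaptive average $f^*$, with simple knots and determined by $\tilde f$ and the sample, such that for every $M$ and every density $f\le M$,

$$R(f^*,f)\le R(\tilde f,f)+\rho_n(f)+\frac{3M}{n}.\tag{3.1}$$

Let $J_1,\ldots,J_k$ be a partition of $[0,1]$ into intervals, and let $g$ be bounded and $d$-monotone on each $J_j$. Let $b_j$ be the uniform distance on $J_j$ from $g$ to the polynomials of degree less than $d$. Then

$$\rho_n(f)\le\|f-g\|^2+C_d\frac Mn\sum_{j=1}^k\log\Big(e+\frac{n|J_j|b_j^2}{M}\Big),\tag{3.2}$$

where $C_d$ depends only on $d$.

Taking $g=f$ and using the concavity of the logarithm gives (1.3). For such an $f$ we have $\limsup R(f^*,f)/R(\tilde f,f)\le1$ whenever $nR(\tilde f,f)/\log n\to\infty$. So constants are preserved as well as rates. For other densities one may take $g$ to be a polynomial or a spline of any higher order.

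Fix $M>1$. For an integer $s\ge1$, let $\mathcal F_s$ be the class of densities on $[0,1]$ with $f\le M$ and weak derivative satisfying $\|f^{(s)}\|\le M$. The minimax risk over $\mathcal F_s$ has the order $n^{-2s/(2s+1)}$ (Bretagnolle and Huber, 1979). On this class the logarithm in (3.2) costs nothing.

**Theorem 2.** For all integers $d,s\ge1$,

$$\sup_{f\in\mathcal F_s}\rho_n(f)\le C_{d,s,M}\,n^{-2s/(2s+1)}.$$

Hence $f^*$ attains the minimax rate on every $\mathcal F_s$ on which $\tilde f$ does.

The logarithm cannot in general be removed from (1.3).

**Theorem 3.** Let $d=1$. Suppose $f$ is continuously differentiable, with $f>0$ and $f'>0$ on $[0,1]$. There is a $c>0$ such that, for large $n$, every adaptive average has risk at least $c\log n/n$ at $f$, even if it is chosen with knowledge of $f$.

## 4. Comparison with single splines and fixed averages

The lower bounds in this section hold at each individual density satisfying the following condition.

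(A) The density $f$ is bounded, and on some interval $f^{(d)}$ exists, is continuous and does not vanish.

The constant $c>0$ depends only on $f$ and $d$. The knots and weights may be chosen with knowledge of $f$.

**Theorem 4.** Under (A), for large $n$ and every choice of $\xi$ as a function of the sample,

$$R(\hat f_\xi,f)\ge c\,n^{-2d/(2d+1)}.$$

**Theorem 5.** (i) Under (A), for large $n$ and every fixed average,

$$R(\hat f_\nu,f)\ge c\,n^{-4d/(4d+1)}.$$

(ii) Let $\sigma=\min(s,2d)$. The fixed average of Property 3 with $N=n^{1/(2\sigma+1)}$ satisfies

$$\sup_{f\in\mathcal F_s}R(\hat f_\nu,f)\le C_{d,s,M}\,n^{-2\sigma/(2\sigma+1)}.$$

By conditioning, part (i) also applies when $\nu$ is computed from a second, independent sample of any size.

These theorems complete the table in Section 1. The class $\mathcal F_s$ contains $1+\epsilon\phi_d$ for small $\epsilon>0$, and this density satisfies (A). Theorems 4 and 5(i), together with the minimax bound, therefore give all the lower bounds. The upper bounds in the second row are Theorems 5(ii) and 2. For the first row, $N$ equally spaced knots give squared bias $O(N^{-2\min(s,d)})$ (Schumaker, 1981, Chapter 6) and integrated variance at most $M(N+d)/n$.

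For the quadratic splines compared with histosplines by Huang and Studden, and $s\ge6$, the three rates are $n^{-6/7}$, $n^{-12/13}$ and $n^{-2s/(2s+1)}$.

## 5. Several variables

In this section $d=1$. A *tree* is a partition of $[0,1]^D$ into boxes by successive cuts perpendicular to the axes. Fixed and adaptive *forests* are averages of the corresponding histograms, defined as in Section 1 with boxes counted in place of knots. Let $\mathcal F_{s,D}$ be the class of densities on the cube with $f\le M$ and $\|\partial_j^sf\|\le M$ for each $j$.

**Theorem 6.** Let $D\ge2$, and let $s\ge2$ be an integer.

(i) The smallest maximum risk of a fixed forest over $\mathcal F_{s,D}$ has the order $n^{-4/(D+4)}$.

(ii) There is an adaptive forest whose maximum risk over $\mathcal F_{s,D}$ is

$$O\big((\log n/n)^{4/(D+3+2/s)}\big).$$

For $s>2$, choosing the trees independently of the sample therefore costs a power of $n$ in every dimension.

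The next result concerns regression, where a limit to (1.3) in high dimension can be shown. Observe $Y=f+\epsilon$ at the $n=q^D$ points of $\{1/q,2/q,\ldots,1\}^D$, with independent standard normal errors. A tree is fitted by taking the mean of all responses in each box. A forest is any convex combination of such fits, with trees and weights depending on $Y$ in any way. Let $\|\cdot\|_n^2$ be the mean square over the design points.

**Theorem 7.** (i) Let $D=1$. For every estimator $\tilde f$ there is a forest $f^*$ such that

$$E\|f^*-f\|_n^2\le E\|\tilde f-f\|_n^2+\frac kn\log\frac{en}{k}$$

whenever the design splits into $k$ runs of consecutive points on each of which $f$ is monotone.

(ii) Let $D$ be arbitrary and $f(x)=x_1+\cdots+x_D$. For large $n$, every forest $\hat f$ satisfies

$$E\|\hat f-f\|_n^2\ge c_D\,n^{-4/D}.$$

For $D\ge5$, no rule for growing and weighting these trees comes near the rate $1/n$ of linear regression. The exact rates of adaptive forests for $D\ge2$ remain open in both models.

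## Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line. Let $F$ and $F_n$ be the true and empirical distribution functions, and put $\Delta=F_n-F$. Let $\omega(J)$ be the oscillation of $\Delta$ on an interval $J$. Symmetrization, followed by Doob's inequality for the partial sums of the random signs, gives

$$E\,\omega(J)^2\le\frac Cn\int_Jf.\tag{A.1}$$

We also use the implication

$$\langle u-f+\psi,u-g\rangle\le a\quad\Longrightarrow\quad\|u-f\|^2\le\|f-g\|^2+\|\psi\|^2+2a.\tag{A.2}$$

It follows from $2\langle u-f,u-g\rangle=\|u-f\|^2+\|u-g\|^2-\|f-g\|^2$ and $-2\langle\psi,u-g\rangle\le\|\psi\|^2+\|u-g\|^2$. This step is standard in shape restricted regression; see Bellec (2018).

**Proof of Property 1:** Let $G$ denote a Gram determinant. The operator $T$ is of trace class, and Fredholm's expansion reads

$$\det(I+T)=\sum_{k\ge0}\frac1{k!}\int G(v_{t_1},\ldots,v_{t_k})\,dm^k.$$

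So $\nu_m$ is a probability measure.

Adjoin to $m$ an atom of mass one carrying a vector $u$. A Gram determinant with a repeated vector vanishes, and

$$G(u,v_{t_1},\ldots,v_{t_k})=G(v_{t_1},\ldots,v_{t_k})\,\|u-Q_\xi u\|^2.$$

Hence

$$\det(I+T+u\otimes u)=\det(I+T)\Big(1+\int\|u-Q_\xi u\|^2d\nu_m\Big).$$

The left side also equals $\det(I+T)(1+\langle u,(I+T)^{-1}u\rangle)$. Thus $\int(I-Q_\xi)d\nu_m=(I+T)^{-1}$. The selected vectors are almost surely linearly independent, so their number is the trace of $Q_\xi$.

**Proof of Property 2:** Write $g^{(d)}=\beta p$ and $V\beta=\int v_t\beta(t)m(dt)$, so that $VV^*=T$. By Taylor's formula $g=\pi+V\beta$ for a polynomial $\pi$ of degree less than $d$. The criterion becomes

$$\|P_0y-\pi\|^2+\|(I-P_0)y-V\beta\|^2+\int\beta^2dm.$$

At its minimum $\pi=P_0y$ and $V\beta=T(I+T)^{-1}y$. Now apply Property 1.

**Proof of Property 3:** Up to sign, $v_t$ is unchanged when $(x-t)_+$ is replaced by $(t-x)_+$ in (2.1). Hence $\|v_t\|^2\le\min(t,1-t)^{2d-1}$, and $\int\|v_t\|^2dm<\infty$.

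Let $w(t)=t(1-t)$. The operator $u\mapsto(-1)^d(w^du^{(d)})^{(d)}$ is symmetric on polynomials. It sends $t^k$ to $\lambda_kt^k$ plus terms of lower degree. Therefore

$$(-1)^d(w^d\phi_k^{(d)})^{(d)}=\lambda_k\phi_k.\tag{A.3}$$

For $k\ge d$, integration by parts gives $\langle\phi_k,v_t\rangle=w(t)^d\phi_k^{(d)}(t)/\lambda_k$. By Taylor's formula,

$$T\phi_k=\frac{N^{2d}}{\lambda_k}\int_0^1v_t\,\phi_k^{(d)}(t)\,dt=\frac{N^{2d}}{\lambda_k}\phi_k.$$

For $k<d$ we have $T\phi_k=0$. Property 1 now gives (2.3). Since $\lambda_k$ has the order $k^{2d}$ for $k\ge d$,

$$\sum_{k\ge0}(1+\lambda_kN^{-2d})^{-1}\le C_dN.\tag{A.4}$$

**Proof of Property 4:** We use the familiar fact that an $\ell_1$-penalized fit is a ridge fit with suitable weights. Put $z_j=\langle y-f+\psi,v_j\rangle$ and choose $a_j>\max(z_j,0)$. Let $\beta$ minimize

$$\tfrac12\Big\|y-\sum\beta_jv_j\Big\|^2+\sum a_j\beta_j\quad\text{over }\beta_j\ge0,$$

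and put $u=\sum\beta_jv_j$. Then $\langle y-u,v_j\rangle\le a_j$, with equality if $\beta_j>0$.

Let $m$ give mass $\beta_j/a_j$ to the index $j$. Then $T(y-u)=u$, that is, $u=T(I+T)^{-1}y$. By Property 1, $u\in\mathcal C$.

Moreover,

$$\langle y-u,u-g\rangle\ge\sum a_j(\beta_j-\gamma_j)\ge\sum z_j(\beta_j-\gamma_j)-\sum(a_j-z_j)\gamma_j.$$

The first sum on the right is $\langle y-f+\psi,u-g\rangle$. Hence

$$\langle u-f+\psi,u-g\rangle\le\sum(a_j-z_j)\gamma_j.$$

Apply (A.2) and let each $a_j$ decrease to $\max(z_j,0)$.

**Proof of Property 5:** For $g\in\mathcal C$ we have $\langle u-x,u-g\rangle\le0$. Apply (A.2) with $\psi=f-x$.

**Proof of Theorem 1:** We prove (3.1) first. Enumerate the finite averages with rational weights and simple rational knots. They are dense in $\mathcal C_n$. The point $u\in\mathcal C_n$ nearest to $\tilde f$ is measurable, being the limit of approximate minimizers taken from this list.

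Let $f^*$ be the first average in the list with $\|f^*-u\|\le n^{-1}(1+\|u\|)^{-1}$. Since $1\le\|f\|\le M$,

$$\|f^*-f\|^2\le\|u-f\|^2+3M/n.$$

Property 5 gives (3.1). The proof of (3.2) has four steps.

*i) Reduction to one interval.* For any nonrandom $\xi$, possibly with multiple knots, $\hat f_\xi\in\mathcal C_n$ almost surely. To see this, replace a knot $t$ of multiplicity $r\le d$ by $r$ distinct rational knots tending to $t$. The divided differences of $(x-t)_+^{d-1}$ in these knots, of orders $0,\ldots,r-1$, are bounded. For $x\ne t$ they converge to nonzero multiples of the truncated powers belonging to the multiple knot. Almost surely no observation is at a knot of $\xi$. So the Gram matrices and the sample moments converge, and hence so do the estimators.

Place $d$-fold knots between the intervals $J_j$. The spline space is then an orthogonal sum over these intervals. Averages formed separately on the $J_j$ combine into one average by taking the product of their weights. It is therefore enough to treat one interval $J$, which we translate to $(0,\ell)$.

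In the rest of the proof, norms, $P_0$ and $v_t$ refer to $J$, and $b$ is the corresponding $b_j$. Let $\hat f_0$ be the estimator on $J$ without interior knots. Then

$$E\|\hat f_0-P_0f\|^2\le dM/n.\tag{A.5}$$

We assume that $\gamma=g^{(d)}$ is a nonnegative measure. In the other case, change the signs of $\gamma$, of the $v_t$ and of $\psi$ below.

*ii) Estimates on dyadic intervals.* For $i\ge1$ put $\tau_i=2^{-i}\ell$ and $D_i=(\tau_i/2,\tau_i]$. These intervals and their mirror images cover $J$. We write the estimates for $D_i$ only, and all sums over $i$ are understood to include the mirror images.

Fix a smooth $\chi\ge0$, supported in $(1/4,3/2)$ and equal to one on $[1/2,1]$. Put $\chi_i(t)=\chi(t/\tau_i)$. Since $\chi_i^{(d)}$ is orthogonal to polynomials of degree less than $d$,

$$\gamma(D_i)\le\int\chi_i\,d\gamma=\Big|\int g\chi_i^{(d)}\Big|\le Cb\,\tau_i^{1-d}.\tag{A.6}$$

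For $t\in D_i$ we have $v_t=\pm(I-P_0)w_t$, where $w_t(x)=(t-x)^{d-1}1\{x\le t\}/(d-1)!$. The function $w_t$ is nonincreasing, vanishes beyond $\tau_i$, and is at most $\tau_i^{d-1}$. In particular $\|v_t\|\le\|w_t\|\le\tau_i^{d-1/2}$.

Put $Z(t)=\int_Jv_t\,d\Delta$. For $t\in D_i$,

$$|Z(t)|\le z_i:=\tau_i^{d-1}\omega([0,\tau_i])+\tau_i^{d-1/2}\|\hat f_0-P_0f\|.$$

By (A.1) and (A.5),

$$Ez_i^2\le C\frac Mn\tau_i^{2d-1}.\tag{A.7}$$

*iii) The choice of $\psi$.* Let $r\ge1$ be the smallest integer with $\tau_rb^2\le M/n$. Then $r\le C\log(e+n\ell b^2/M)$. Put

$$\Psi=\sum_{i\le r}z_i\chi_i,\qquad\psi=(-1)^d\Psi^{(d)}.$$

Integration by parts gives $\langle\psi,v_t\rangle=\Psi(t)$. The supports of the $\chi_i$ have bounded overlap, so

$$E\|\psi\|^2\le C\sum_{i\le r}\tau_i^{1-2d}Ez_i^2\le C\frac{Mr}{n}.\tag{A.8}$$

On $D_i$ the function $(Z+\Psi)_-$ vanishes if $i\le r$, and it is at most $z_i$ if $i>r$. By (A.6) and (A.7),

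$$E\sum_{i>r}z_i\gamma(D_i)\le Cb\sqrt{\frac Mn}\sum_{i>r}\tau_i^{1/2}\le C\frac Mn.\tag{A.9}$$

*iv) Application of Property 4.* By (A.6), $\int\|v_t\|d\gamma<\infty$. The function $\int v_t\,d\gamma$ has $d$-th derivative $\gamma$ and is orthogonal to the polynomials of degree less than $d$. It therefore equals $(I-P_0)g$.

The map $t\mapsto v_t$ is continuous in $L_2$. So $(I-P_0)g$ can be approximated arbitrarily well by nonrandom finite sums $g_1=\sum\gamma_jv_{t_j}$, where $\gamma_j\ge0$ and the total weight in each $D_i$ is at most $\gamma(D_i)$.

Let $y$ be the element of the span of the $v_{t_j}$ with $\langle y,v_{t_j}\rangle=\int_Jv_{t_j}dF_n$ for all $j$. For each subset $\xi$ of the $t_j$, the estimator on $J$ is $\hat f_0+Q_\xi y$. Also $\langle y-(I-P_0)f,v_{t_j}\rangle=Z(t_j)$.

Apply Property 4 to $(I-P_0)f$ and $g_1$. The squared distance on $J$ from $f$ to the convex hull of these estimators is at most

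$$\|\hat f_0-P_0f\|^2+\|(I-P_0)f-g_1\|^2+\|\psi\|^2+2\sum_{i>r}z_i\gamma(D_i).$$

Take expectations, use (A.5), (A.8) and (A.9), and sum over the intervals. Letting $g_1\to(I-P_0)g$ on each interval proves (3.2).

The proof of (3.2) did not use $\int_0^1f=1$. It remains valid when the observations fall outside $[0,1]$ with positive probability.

**Proof of Theorem 2:** Divide $[0,1]$ into $N=\lceil n^{1/(2s+1)}\rceil$ equal closed cells. If $s\le d$, let $g$ be a Taylor polynomial of $f$ of degree $s-1$ on each cell. Then $\|f-g\|^2\le CN^{-2s}$ and all $b_j=0$, so (3.2) gives the result.

Now let $q=s-d\ge1$. Suppose $f^{(d)}$ has $q$ distinct zeros in a closed interval $U$. By Rolle's theorem each of $f^{(d)},\ldots,f^{(s-1)}$ has a zero in $U$. Repeated integration gives a polynomial $\pi$ of degree less than $d$ with

$$|U|\sup_U|f-\pi|^2\le|U|^{2s}\int_U(f^{(s)})^2.\tag{A.10}$$

Call a cell flat if it contains at least $q$ zeros of $f^{(d)}$. Cut $[0,1]$ at the ends of the flat cells and at all zeros outside them. This gives $k\le CN$ intervals $J_j$.

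On a flat cell let $g$ be the polynomial in (A.10). On the other intervals $f$ is $d$-monotone, and we let $g=f$. Then $\|f-g\|^2\le M^2N^{-2s}$. It remains to show that the sum in (3.2) is $O(N)$.

If $k\le q$, the sum is $O(\log n)$. Otherwise let $U_j$ be the closure of a union of $q+1$ consecutive intervals, one of which is $J_j$. Either $U_j$ contains a flat cell, or its $q$ interior cut points are all zeros of $f^{(d)}$. In both cases (A.10) applies, so

$$|J_j|b_j^2\le|U_j|^{2s}\int_{U_j}(f^{(s)})^2.$$

The $U_j$ have bounded overlap. Since $\log(e+x)\le C(1+x^{1/(2s+1)})$, Hölder's inequality bounds the sum by

$$Ck+Cn^{\frac1{2s+1}}\Big(\sum_j|U_j|\Big)^{\frac{2s}{2s+1}}\Big(\sum_j\int_{U_j}(f^{(s)})^2\Big)^{\frac1{2s+1}}\le CN.$$

**Proof of Theorem 3:** Choose $a>0$ such that $F(t)\ge F(x)+f(x)(t-x)+a(t-x)^2$ for all $x,t\in[0,1]$. Put

$$U_x=\sup_t\{|\Delta(t)-\Delta(x)|-a(t-x)^2\}.$$

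The line $t\mapsto F_n(x)-U_x+f(x)(t-x)$ lies below $F_n$. The distribution function of a histogram interpolates $F_n$ linearly, so it also lies above this line. Thus the distribution function $\hat F$ of any average $\hat f$ satisfies

$$\hat F(x)-F(x)\ge\Delta(x)-U_x.$$

Let $r_j=2^jn^{-1/3}$, and let $\omega_j$ be the oscillation of $\Delta$ on $\{t:|t-x|\le r_j\}$. By (A.1) and the inequality $(u-v)_+\le u^2/(4v)$,

$$EU_x\le E\omega_0+\sum_{j\ge1}E(\omega_j-ar_{j-1}^2)_+\le C\sqrt{\frac{r_0}{n}}+C\sum_{j\ge1}\frac1{nr_j}\le Cn^{-2/3}.$$

For $n^{-1/4}\le x\le1/2$, the normal approximation to the binomial gives $E\Delta(x)_+\ge c\sqrt{x/n}$, uniformly for large $n$. This dominates $n^{-2/3}$. Hence $E(\Delta(x)-U_x)_+^2\ge cx/n$ on that range. By Hardy's inequality,

$$E\|\hat f-f\|^2\ge\frac14E\int_0^1\frac{(\hat F-F)^2}{x^2}dx\ge\frac cn\int_{n^{-1/4}}^{1/2}\frac{dx}{x}\ge c\frac{\log n}{n}.$$

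**Proof of Theorem 4:** By (A) there is an interval $I$ on which $f\ge c$ and $|f^{(d)}|\ge c$. For any subinterval $J$ of $I$ and any polynomial $\pi$ of degree less than $d$,

$$\int_J(f-\pi)^2\ge c|J|^{2d+1}.\tag{A.11}$$

This follows from the Schwarz inequality on pairing $f-\pi$ with the $d$-th derivative of a fixed nonnegative bump rescaled to $J$.

Let $\hat F$ be the indefinite integral of $\hat f_\xi$ from zero, and put $H=\hat F-F$. Suppose a closed interval $W$ contains $d$ distinct knots. Then $S_\xi$ contains a nondecreasing spline $\eta$ which rises from zero to one within $W$. It is a step if $d=1$, and an integrated B-spline of order $d-1$ otherwise.

Since $\int\eta\,d(F_n-\hat F)=0$ and $\hat F(1)=1$, we get $\int(\Delta-H)\,d\eta=0$. So $\Delta-H$ cannot be strictly positive throughout $W$, nor strictly negative. As $H$ is continuous, there is an $x\in W$ with

$$\inf_W\Delta\le H(x)\le\sup_W\Delta.\tag{A.12}$$

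Divide $I$ into equal blocks whose length $\ell$ has the order $n^{-1/(2d+1)}$. In a block $B=[a,a+\ell]$, let $W_1$ and $W_2$ be the end intervals of length $\delta\ell$, where $\delta<1/2$ is fixed below.

If $W_1$ or $W_2$ has fewer than $d$ distinct knots, it contains an interval of length $\delta\ell/d$ without knots. Then (A.11) gives $\int_B(\hat f_\xi-f)^2\ge c_\delta/n$. Otherwise (A.12) holds in both, and the Schwarz inequality gives $\int_B(\hat f_\xi-f)^2\ge V_B^2/\ell$, where

$$V_B=\big(|\Delta(a+\ell)-\Delta(a)|-\omega(W_1)-\omega(W_2)\big)_+.$$

Thus, for all $\xi$ simultaneously,

$$\|\hat f_\xi-f\|^2\ge\sum_B\min(c_\delta/n,\;V_B^2/\ell).$$

By the normal approximation there is a $c_1>0$ such that, for large $n$, $|\Delta(a+\ell)-\Delta(a)|\ge2c_1\sqrt{\ell/n}$ with probability at least $1/2$. By (A.1) we can fix $\delta$ so small that $\omega(W_1)+\omega(W_2)>c_1\sqrt{\ell/n}$ has probability at most $1/4$. Each term of the sum then has expectation at least $c/n$, and there are $|I|/\ell$ terms.

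**Proof of Theorem 5:** Let $A=\int P_\xi\,d\nu$, with kernel $K_\nu$. The kernel is square integrable because $\iint K_\xi^2=\dim S_\xi$. We have

$$R(\hat f_\nu,f)=\|f-Af\|^2+\frac1n\Big(\iint K_\nu(x,y)^2f(y)\,dx\,dy-\|Af\|^2\Big),\tag{A.13}$$

and $\|Af\|\le\|f\|$. Since each $P_\xi$ is an orthogonal projection,

$$\int\|f-P_\xi f\|^2d\nu=\langle f,f-Af\rangle\le\|f\|\,\|f-Af\|.\tag{A.14}$$

(i) Take $I$ as in the preceding proof. Divide it into $r=\lceil n^{1/(4d+1)}\rceil$ equal blocks, and divide each block into $d+2$ cells of length $h$. Call a block full if each of its cells has a knot in its interior. Let $\alpha$ be the $\nu$-mean of the fraction of full blocks.

If $\alpha\le1/2$, then (A.11) and (A.14) give $\|f-Af\|\ge crh^{2d+1}\ge cr^{-2d}$. The risk is then at least $cr^{-4d}$.

Suppose $\alpha>1/2$, and put $e_B=|B|^{-1/2}1_B$. In a full block $B$ choose one knot in each of the first $d$ cells and one in the last. The normalized B-spline $\theta$ with these knots belongs to $S_\xi$ and is supported in $B$. It satisfies $0\le\theta\le1$. Its support has length at least $dh$, so $\int\theta\ge h$. Hence

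$$\langle e_B,P_\xi e_B\rangle\ge\frac{\langle e_B,\theta\rangle^2}{\|\theta\|^2}\ge\frac{\int\theta}{|B|}\ge\frac1{d+2}.$$

It follows that $\sum_B\langle e_B,Ae_B\rangle\ge r\alpha/(d+2)$. By the inequalities of Bessel and Schwarz,

$$\iint_{I\times I}K_\nu^2\ge\sum_B\langle e_B,Ae_B\rangle^2\ge cr.$$

By (A.13) the risk is at least $(cr-C)/n$. Both cases give the stated order.

(ii) Use (A.3) with $s$ in place of $d$. It shows that the $\phi_k^{(s)}$, $k\ge s$, are orthogonal for the weight $w^s$, with squared norms $(k+s)!/(k-s)!$. The weighted inner product of $f^{(s)}$ with $\phi_k^{(s)}$ is this number times $\langle f,\phi_k\rangle$. Bessel's inequality gives

$$\sum_kk^{2s}\langle f,\phi_k\rangle^2\le C(\|f\|^2+\|f^{(s)}\|^2).\tag{A.15}$$

By (2.3), the eigenvalue of $I-A$ at $\phi_k$ is at most $\min(1,\lambda_kN^{-2d})\le C(k/N)^\sigma$. Therefore

$$\|f-Af\|^2\le CN^{-2\sigma}(\|f\|^2+\|f^{(s)}\|^2).\tag{A.16}$$

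By (A.4), the second term of (A.13) is at most $CMN/n$.

**Proof of Theorem 6:** (i) For the upper bound, draw the knots independently on each axis as in Property 3. The averaged operator is the tensor product of $D$ copies of the contraction $A$. Applying (A.16) in each variable bounds the squared bias by $CN^{-4}$, and (A.4) bounds the variance by $CN^D/n$. Take $N=n^{1/(D+4)}$.

For the lower bound take $f=1+\kappa\sum_j(x_j-\frac12)$, with $\kappa>0$ so small that $f\ge1/2$ and $f\in\mathcal F_{s,D}$. For a partition into boxes, with projection $P$ and kernel $K$, integration over each box gives

$$\|f-Pf\|^2=\frac{\kappa^2}2\iint K(x,y)|x-y|^2dx\,dy.$$

Put $b=\iint K_\nu(x,y)|x-y|^2dx\,dy$. By (A.14) the norm of the bias is at least $cb$.

The kernel $K_\nu$ is a probability density in $(x,y)$. It gives mass at least $1/2$ to the set $\{|x-y|^2\le2b\}$, whose volume is at most $Cb^{D/2}$. Hence $\iint K_\nu^2\ge cb^{-D/2}$. By (A.13), for large $n$ the risk is at least

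$$cb^2+\frac{cb^{-D/2}-C}{n}\ge cn^{-4/(D+4)}.$$

(ii) Define $\mathcal C_n$ and $\rho_n$ using trees with rational cuts. The proof of (3.1) is unchanged, and the histogram of any nonrandom tree lies in $\mathcal C_n$ almost surely.

Fix a grid $\Gamma$ in the variables $x_2,\ldots,x_D$, with $|\Gamma|$ cells. Let $P_\Gamma$ average these variables over its cells. For a cell $Q$, the first coordinates of the observations falling in $[0,1]\times Q$ have the subprobability density

$$f_Q(x_1)=\int_Qf\,dx_2\cdots dx_D\le M|Q|.$$

Let $g_Q$ be the projection of $f_Q$ onto polynomials of degree at most $k$, where $1\le k\le n$. It has at most $k$ monotone pieces, and $\sup|g_Q|\le(k+1)M|Q|$.

A histogram of these first coordinates, normalized by $n$ and divided by $|Q|$, is a histogram on $[0,1]\times Q$. The cuts in $x_1$ may be chosen separately for each $Q$. Applying (3.2) for each $Q$, and then (A.15), gives

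$$E\operatorname{dist}^2(P_\Gamma f,\mathcal C_n)\le\sum_Q\frac1{|Q|}\Big(\|f_Q-g_Q\|^2+C|Q|\frac{k\log n}n\Big)\le Ck^{-2s}+C|\Gamma|\frac{k\log n}n.$$

Now average over $\Gamma$, drawn as in part (i) on $D-1$ axes. The mean of $|\Gamma|$ is at most $CN^{D-1}$, and the mean of $P_\Gamma f$ is within $CN^{-2}$ of $f$. The squared distance to a convex set is a convex function. Therefore

$$\rho_n(f)\le C\Big(N^{-4}+k^{-2s}+\frac{kN^{D-1}\log n}{n}\Big).$$

Put $\delta=(\log n/n)^{4/(D+3+2/s)}$, $N=\delta^{-1/4}$ and $k=\lceil\delta^{-1/(2s)}\rceil$. Then $\rho_n(f)\le C\delta$.

Finally let $\tilde f$ be the projection estimator for polynomials of degree at most $n^{1/(2s+D)}$ in each variable. By (A.15) its risk is $O(n^{-2s/(2s+D)})$, which is $O(\delta)$ for $s\ge2$. Apply (3.1).

**Proof of Theorem 7:** (i) Consider a run of $n_j$ points on which $f$ is nondecreasing; the other case is symmetric. Let $v_1,v_2,\ldots$ be the centered upward steps on this run. They generate the cone of nondecreasing vectors with mean zero. Let $\psi$ be the projection of $-\epsilon$ onto this cone. Then $\langle\epsilon+\psi,v_i\rangle\ge0$ for all $i$.

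Apply Property 4 to the centered $Y$ and $f$, with $g$ equal to the centered $f$. On this run, the squared distance from $f$ to the set of forests is at most $\|P_0\epsilon\|_n^2+\|\psi\|_n^2$. This is the squared norm of the projection of $-\epsilon$ onto the cone of all nondecreasing vectors.

For a standard normal vector in $\mathbb R^r$, the expected squared Euclidean norm of that projection is $1+\frac12+\cdots+\frac1r$ (Amelunxen, Lotz, McCoy and Tropp, 2014). Summing over the runs bounds the expected squared distance by

$$\frac1n\sum_j\log(en_j)\le\frac kn\log\frac{en}k.$$

For given $Y$ the forests form a polytope. Let $f^*$ be its point nearest to $\tilde f$, and use Property 5.

(ii) For every orthogonal projection $P$ we have $PY-f=P\epsilon-(I-P)f$. Consequently

$$\langle\epsilon-f,PY-f\rangle_n=\|PY-f\|_n^2-\langle\epsilon,f\rangle_n.\tag{A.17}$$

Let $P$ belong to a tree. In a box with at least two design points, the variance of $f$ over these points is at least $1/(4q^2)$. In a box with one point the squared error is $\epsilon_i^2$. Hence, for all trees simultaneously,

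$$\|PY-f\|_n^2\ge\frac1n\sum_i\min\Big(\epsilon_i^2,\frac1{4q^2}\Big).$$

Consider the event that at least half of the $|\epsilon_i|$ exceed $1/2$, that $\|\epsilon\|_n\le2$, and that $\langle\epsilon,f\rangle_n\le0$. Its probability tends to $1/2$. On this event the right side of (A.17) is at least $1/(8q^2)$ for every tree.

The left side of (A.17) is affine in the fit $PY$, so the same lower bound holds for $\langle\epsilon-f,\hat f-f\rangle_n$ with any forest $\hat f$. Since $\|\epsilon-f\|_n\le D+2$ on the event, we get

$$\|\hat f-f\|_n\ge\frac1{8(D+2)q^2}.$$

Squaring and taking expectations gives the result, because $q^{-4}=n^{-4/D}$.

## References

1. Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224–294.
2. Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
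3. Bellec, P.C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745–780.
4. Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* **47**, 119–137.
5. Cattaneo, M.D., Klusowski, J.M. and Underwood, W.G. (2023). Inference with Mondrian random forests. arXiv:2310.09702.
6. Coifman, R.R. and Donoho, D.L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*, Lecture Notes in Statist. **103**, 125–150. Springer.
7. Dereziński, M., Khanna, R. and Mahoney, M.W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Adv. Neural Inf. Process. Syst.* **33**.
8. Fanuel, M., Schreurs, J. and Suykens, J.A.K. (2022). Determinantal point processes implicitly regularize semiparametric regression problems. *SIAM J. Math. Data Sci.* **4**.
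9. Huang, S.Y. and Studden, W.J. (1990). Density estimation using spline projection kernels. Technical Report 90-52, Department of Statistics, Purdue University.
10. Leamer, E.E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. *J. Roy. Statist. Soc. B* **38**, 85–94.
11. Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* **48**, 2253–2276.
12. O'Reilly, E. and Tran, N.M. (2024). Minimax rates for high-dimensional random tessellation forests. *J. Mach. Learn. Res.* **25**.
13. Sain, S.R. and Scott, D.W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* **29**, 441–460.
14. Saito, N. and Beylkin, G. (1993). Multiresolution representations using the autocorrelation functions of compactly supported wavelets. *IEEE Trans. Signal Process.* **41**, 3584–3590.
15. Schumaker, L.L. (1981). *Spline Functions: Basic Theory*. Wiley.
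16. Scott, D.W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* **13**, 1024–1040.
17. Silverman, B.W. (1985). Some aspects of the spline smoothing approach to non-parametric regression curve fitting (with discussion). *J. Roy. Statist. Soc. B* **47**, 1–52.
18. Tan, Y.S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *Proc. AISTATS*, PMLR **151**.
19. Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113**, 1228–1242.
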